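\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]

\title{A Dimension-Free Error Bound for the Traffic Equations\\ of Markovian Overflow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The overflow traffic equations give the flows in a fluid network whose full nodes divert their input to other nodes. Their relation to the underlying stochastic network was left open when they were introduced. We establish this relation with an error bound that is uniform in the size and topology of the network. Consider a Markovian network of single-server nodes with finite buffers of size at least $K$, whose overflow matrix has spectral radius below one. The stationary rates at which jobs leave the network, after service or as a loss at each node, differ from their fluid values by $O(\log\log K/K)$ in total, relative to the sum of all exogenous arrival rates and service capacities. The constant is absolute, and the order is optimal up to the factor $\log\log K$. For nodes with at least $c$ servers the bound is $O(\sqrt{\log\log c/c})$. When routes have bounded expected length we also bound the internal flows, and for single-server nodes we then obtain the optimal order $1/K$.\\
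\\
\textbf{\footnotesize Keywords: } Overflow network $\bullet$ traffic equation $\bullet$ fluid approximation $\bullet$ error bound $\bullet$ entropy inequality
\end{abstract}

\section{Introduction}

The first question about a queueing network is usually where its jobs go: how many are served at each node, how many are diverted, and how many are lost. The stationary distribution is rarely available, so this question is answered with \emph{traffic equations}, which treat the jobs as a deterministic fluid. Given a row vector $\alpha$ of exogenous arrival rates, a row vector $\mu$ of service capacities and substochastic matrices $P$ and $Q$, three such equations for the total arrival rates $\lambda$ are
\begin{align}
\label{eq:jackson}
\lambda &= \alpha + \lambda P,\\
\label{eq:gm}
\lambda &= \alpha + (\lambda\wedge\mu)P,\\
\label{eq:overflow}
\lambda &= \alpha + (\lambda\wedge\mu)P + (\lambda-\mu)^+Q.
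\end{align}
Equation \eqref{eq:jackson} belongs to the stable networks of Jackson \cite{jackson}, and \eqref{eq:gm} to the networks of Goodman and Massey \cite{gm}, in which nodes may be overloaded. Both assume infinite buffers. Both are backed by product-form results and by fluid limits \cite{chen}.

Equation \eqref{eq:overflow} was introduced by Fleuren, Jansen, Lefeber and Nazarathy \cite{fjln} for networks with finite buffers, in which a job that finds node $i$ full tries node $j$ with probability $q_{ij}$. They give a sufficient condition for a unique nonnegative solution and an algorithm that finds it. They also point out that \eqref{eq:overflow} is inexact even for one M/M/1/$K$ queue. They expect it to be a good approximation for large buffers, and they leave the asymptotic analysis of the stochastic network as an open problem.

A limit theorem for a fixed network would settle only part of this problem. Traffic equations are needed most when the nodes are too many for an exact analysis, as in a bike rental scheme or a regional system of hospitals. There the number of nodes may far exceed the size of a buffer. It is not clear that \eqref{eq:overflow} remains meaningful in this regime. An overloaded node removes part of the mean of its input but passes on the fluctuations, so overflow traffic can become burstier at every stage. Bursts from many nodes can meet at one node, and feedback can return them to the nodes they came from. We show that, in a Markovian network, the total effect on the exit rates is nevertheless of almost the same relative order as for a single critically loaded queue.

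Earlier results concern other models or depend on the particular network. Stochastic bounds are known for overflow systems of special structure \cite{hordijk,jonckheere,vandijk87}, and error bounds are known for truncations of finite Jackson networks \cite{vandijk08}. Hunt and Kurtz \cite{hunt} derive fluid limits for loss networks with a fixed topology. Closest in aim is the work of Musacchio and Walrand \cite{musacchio}. For a fixed network with ingress discarding and a suitably stable fluid model, they prove convergence of the long-run flows as the thresholds grow, without a rate. Steady-state error bounds for mean-field models, such as those of Gast \cite{gast}, require a smooth drift with an exponentially stable attractor, and their constants depend on the model. Clarke, Pang and Wu \cite{clarke} let the number of nodes grow, for Jackson networks with infinite buffers and dense routing, over a finite horizon. We know of no earlier error bound for \eqref{eq:overflow} with general routing.

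All our results concern Markovian networks with finite buffers in which $Q$ has spectral radius below one. They can be summarized in three points.
\begin{itemize}
\item[(i)] For single-server nodes with buffers of size at least $K$, equation \eqref{eq:overflow} gives the exit rates with a total error of $O(\log\log K/K)$ times the sum of all exogenous arrival rates and service capacities. The constant is absolute. Nodes may be critically loaded, and the solution of \eqref{eq:overflow} need not be unique. For nodes with at least $c$ servers the factor is $O(\sqrt{\log\log c/c})$. Both orders are optimal apart from the iterated logarithm.
\item[(ii)] In pure overflow systems ($P=0$) the same orders bound the error in the loss probability itself, whatever the arrival rates, the capacities and the overflow pattern.
\item[(iii)] If routes have bounded expected length, the bounds extend to the internal flows, and for single-server nodes the iterated logarithm can be removed. In a fixed single-server network with proportionally growing buffers, all flows converge whenever \eqref{eq:overflow} has a unique nonnegative solution.
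\end{itemize}

The main new idea is to \emph{regulate} the network. We insert and delete a small number of jobs in such a way that the content of every node becomes sharply concentrated. The tools with which we carry this out are known: the coupling by second class particles \cite{liggett}, the semigroup method for entropy inequalities \cite{bakry}, Herbst's argument \cite{ledoux}, and the Poincar\'e inequality for Poisson processes \cite{last}. Entropy bounds from couplings, including couplings of attractive zero-range processes, are developed in \cite{caputo}.

Section~\ref{sec:results} describes the stochastic network and states the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} gives examples that limit possible improvements, and Section~\ref{sec:conc} discusses what remains open. Two deterministic lemmas are deferred to the appendix.

\subsection*{Notation}

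The set of nodes is $N=\{1,\dotsc,n\}$. Vectors are rows, except for the weight vectors $u$ and $v$, which are columns. Inequalities, minima $x\wedge y$ and positive parts $x^+$ are taken entrywise. We write $\abs{x}=\sum_i\abs{x_i}$, $e_i$ for the $i$-th unit vector, and $1$ for a vector of ones. The spectral radius of $P$ is $\sigma(P)$, and $P_A$ is $P$ with the rows outside $A\subset N$ set to zero. We put $\bar p_i=1-\sum_jp_{ij}$ and $\bar q_i=1-\sum_jq_{ij}$. For a positive random variable $F$, we write $\Ent(F)=\E[F\ln F]-\E F\ln\E F$.

\section{Model and main results}
\label{sec:results}

A network is specified by $\alpha\ge0$, $\mu>0$, substochastic matrices $P$ and $Q$, finite buffer sizes $K_i\ge1$, and nondecreasing rate functions $r_i$ with $r_i(x)=0$ for $x\le0$ and $r_i(K_i)=\mu_i$. Node $i$ holds at most $K_i$ jobs, including those in service. It completes services at rate $r_i(x)$ when it holds $x$ jobs. We say that it has $c_i\le K_i$ \emph{servers} if $r_i(x)=\mu_i\min(x,c_i)/c_i$ for $x\ge0$. The case $c_i=1$ is a single-server queue, and $c_i=K_i$ is an Erlang loss node.

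Exogenous jobs are offered to node $i$ according to a Poisson process of rate $\alpha_i$. A job served at $i$ is offered to $j$ with probability $p_{ij}$ and leaves with probability $\bar p_i$. A job offered to a full node $i$ \emph{overflows}: it is immediately offered to $j$ with probability $q_{ij}$ and is lost with probability $\bar q_i$. The following condition ensures that a job cannot overflow infinitely often in one instant. It is also implied by Condition~2 of \cite{fjln}.

\begin{condition}
\label{c:Q}
The overflow matrix satisfies $\sigma(Q)<1$.
\end{condition}

The vector $X(t)$ of contents is then a finite Markov chain. Fix any of its stationary distributions. Let $d_i$ be the rate of service completions at node $i$, and let $b_i$ be the rate of overflows there. Conservation of jobs gives
\begin{equation}
\label{eq:balance}
d+b=\alpha+dP+bQ .
\end{equation}

Put $\bar\lambda=(\alpha+\mu P)(I-Q)^{-1}$. The right-hand side of \eqref{eq:overflow} maps the box $[0,\bar\lambda]$ continuously into itself, so \eqref{eq:overflow} has a nonnegative solution. Fix any such solution $\lambda^\dagger$ and define the fluid flows
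\[
d^\dagger=\lambda^\dagger\wedge\mu,\qquad b^\dagger=(\lambda^\dagger-\mu)^+ .
\]
They also satisfy \eqref{eq:balance}. What distinguishes them is the complementarity relation $(\mu-d^\dagger)\wedge b^\dagger=0$: a fluid node does not both waste capacity and overflow. We measure the error in the exit rates and in all flows by
\begin{align*}
\mathcal E&=\sum_{i\in N}\big(\bar p_i\abs{d_i-d_i^\dagger}+\bar q_i\abs{b_i-b_i^\dagger}\big),&
\mathcal F&=\abs{d-d^\dagger}+\abs{b-b^\dagger}.
\end{align*}
For $\alpha\ne0$, the number $\mathcal E/(2\abs\alpha)$ is the total variation distance between the true and the predicted distribution of where and how a job leaves. By Lemma~\ref{lem:fluid}, the predicted exit rates do not depend on the choice of $\lambda^\dagger$. Throughout we write
\[
\Lambda=\abs\alpha+\abs\mu,\qquad K=\min_{i\in N}K_i .
\]

Bounds on $\mathcal F$ have to account for the number of nodes that a misrouted job can visit. We express this as follows.

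\begin{condition}
\label{c:L}
There are a constant $L$ and a vector $u\in[0,L]^n$ with $u\ge1+Pu$ and $u\ge1+Qu$.
\end{condition}

Under this condition a job visits at most $L$ nodes on average, however it is decided at each visit whether the job is served or overflows. If all row sums of $P$ and $Q$ are at most $1-\eta$, we can take $L=1/\eta$. By the theory of transient dynamic programs \cite{veinott}, the condition holds for some $L$ if and only if $\sigma(P_A+Q_{N\setminus A})<1$ for all $A\subset N$.

\subsection*{Networks with arbitrary routing}

For an integer $w\ge2$, define
\[
\eps(w)=\frac{12\,(8+\log_2\ln w)}{w},\qquad
\Delta(w)=\sum_{i\in N}\big(\mu_i-r_i(K_i-w+1)\big).
\]
Thus $\Delta(w)$ is the largest amount of capacity that can be unused while every node has fewer than $w$ free places. The main result is the following.

\begin{theorem}
\label{th:main}
Under Condition~\ref{c:Q}, for every integer $w\ge2$,
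\begin{equation}
\label{eq:main}
\mathcal E\le\eps(w)\,\Lambda+2\Delta(w).
\end{equation}
In particular:
\begin{itemize}
\item[(a)] if all nodes have a single server and $K\ge2$, then $\mathcal E\le\eps(K)\,\Lambda$;
\item[(b)] if all nodes have at least $c\ge3$ servers, then $\mathcal E\le C\Lambda\sqrt{(\ln\ln c)/c}$, where $C$ is an absolute constant.
\end{itemize}
If Condition~\ref{c:L} holds as well, the same bounds hold with $\mathcal F/L$ in place of $\mathcal E$.
\end{theorem}

The bounds on $\mathcal E$ involve none of $n$, $P$ and $Q$. The general form \eqref{eq:main} also shows that a few small buffers do little harm, since each node contributes at most its own capacity to $\Delta(w)$.

In classical overflow systems a job leaves as soon as it has been served, so $P=0$. The quantity of interest is then the loss probability $B=\sum_i\bar q_ib_i/\abs\alpha$, with fluid value $B^\dagger=\sum_i\bar q_ib^\dagger_i/\abs\alpha$. In this case the rates disappear from the bound too.

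\begin{corollary}
\label{cor:loss}
Assume Condition~\ref{c:Q}, $P=0$ and $\alpha\ne0$. If all nodes have a single server and $K\ge2$, then
\[
0\le B-B^\dagger\le\eps(K).
\]
If all nodes have at least $c\ge3$ servers, then $0\le B-B^\dagger\le C\sqrt{(\ln\ln c)/c}$.
\end{corollary}

Here is the idea behind Theorem~\ref{th:main}. The stochastic flows satisfy \eqref{eq:balance} exactly, so it would suffice to show that no node is both often nearly empty and often full. We have no such control over the network itself. We therefore add a regulator to every node, which deletes jobs when the content is high and inserts jobs when it is low. Each inserted or deleted job affects at most one exit, so the question is how much regulation is needed.

Every random event displaces at most two jobs, and the regulators can cancel a displacement only once. Hence displacements are cancelled at a total rate of order $\Lambda$ at most. On the other hand, a node whose content fluctuates on a scale $\ell$ must hold many displacements, and its regulator cancels about $\ell$ of them for each job that it inserts or deletes. This suggests that all nodes can be confined to the scale $\ell$ at once, with a total regulation rate of order $\Lambda/\ell$. Lemma~\ref{lem:entropy} makes this accounting precise. A fixed point argument then tunes all regulators simultaneously, without any knowledge of where in the network the fluctuations occur.

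\subsection*{Networks with a unique solution}

Under Condition~\ref{c:L} we can remove the iterated logarithm, at the price of a higher power of $L$.

\begin{theorem}
\label{th:sharp}
If all nodes have a single server and Condition~\ref{c:L} holds, then
\[
\mathcal E\le\frac{128\,L^2\Lambda}{K}\qquad\text{and}\qquad\mathcal F\le\frac{128\,L^3\Lambda}{K}.
\]
\end{theorem}

Condition~\ref{c:L} is stronger than Condition~2 of \cite{fjln}, which imposes the spectral inequality only for certain sets $A$. For convergence without a rate, uniqueness of the solution is enough. The next theorem therefore applies to every $(\alpha,\mu,P,Q)$ covered by Theorem~2 of \cite{fjln}.

\begin{theorem}
\label{th:limit}
Fix $(\alpha,\mu,P,Q)$ such that Condition~\ref{c:Q} holds and \eqref{eq:overflow} has a unique nonnegative solution. Let all nodes have a single server, and let the buffers grow so that $K\to\infty$ and $\max_iK_i/K^2\to0$. Then $\mathcal F\to0$.
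\end{theorem}

\section{Proofs}
\label{sec:proofs}

We treat $\mathcal E$ and $\mathcal F$ together. Call $v\in[0,1]^n$ a \emph{weight} if $Pv\le v$ and $Qv\le v$, and define the seminorm
\[
\norm{(x,y)}_v=\sum_{i\in N}\big(\abs{x_i}\,(v-Pv)_i+\abs{y_i}\,(v-Qv)_i\big).
\]
Put $\mathcal E_v=\norm{(d-d^\dagger,b-b^\dagger)}_v$. The weight $v=1$ gives $\mathcal E_v=\mathcal E$. Under Condition~\ref{c:L}, the weight $v=u/L$ gives $\mathcal E_v\ge\mathcal F/L$. So it suffices to bound $\mathcal E_v$ for an arbitrary weight.

We first construct $X$ from independent Poisson streams of \emph{events}. An \emph{itinerary from $j$} is the sequence of nodes visited by a Markov chain with matrix $Q$ that starts at $j$. It is finite by Condition~\ref{c:Q}.
\begin{itemize}
\item \emph{Arrival events} at $j$ occur at rate $\alpha_j$. Each creates a job and carries an itinerary from $j$.
\item \emph{Service events} of type $(i,h)$, $1\le h\le K_i$, occur at rate $r_i(h)-r_i(h-1)$. Each carries an itinerary from $j$ with probability $p_{ij}$, and an empty itinerary with probability $\bar p_i$. The event \emph{acts} if node $i$ holds at least $h$ jobs, and it then takes one job out of node $i$.
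\end{itemize}
The job that was created or taken out is offered to the successive entries of the itinerary until one admits it. It leaves if none does. These events have total rate $\Lambda$, and node $i$ appears in their itineraries at rate $\bar\lambda_i$.

Next we define the \emph{regulated network} $Z$. Its parameters are an integer $H\ge1$, a nonempty finite set $S=-S$ of nonzero reals, numbers $g_{is}>0$ for $i\in N$ and $s\in S$, and numbers $\theta_i\in[0,1]$. Node $i$ can now hold $M_i=K_i+H$ jobs. Arrival and service events are as above, with one change. Each itinerary entry at node $i$ independently receives a \emph{limit}, equal to $K_i$ with probability $\theta_i$ and to $M_i$ otherwise. The job is admitted if the content is below this limit, and it overflows otherwise. There are also two new kinds of events, for $i\in N$ and $1\le h\le M_i$.
\begin{itemize}
\item \emph{Deletions} of type $(i,h)$ occur at rate $\sum_{s>0}g_{is}(e^{sh}-e^{s(h-1)})$. They remove a job from node $i$ if $Z_i\ge h$.
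\item \emph{Insertions} of type $(i,h)$ occur at rate $\sum_{s<0}g_{is}(e^{s(h-1)}-e^{sh})$. They add a job to node $i$ if $Z_i<h$.
\end{itemize}
These events make the finite chain $Z$ irreducible. We also write $Z$ for a vector with its stationary distribution. Summing over $h$ shows that the stationary rate at which jobs are actually inserted or deleted at node $i$ is at most
\[
R_i=\sum_{s\in S}g_{is}\,\E e^{sZ_i}.
\]
We put $R=\sum_iR_i$.

In either network, an event $\omega$, including its itinerary and limits, ranges over a countable set. It has a rate $\nu(\omega)$ and changes the state by a deterministic map $\Phi_\omega$. Let $\mathcal U=\{0,e_1,\dotsc,e_n\}$.

\begin{lemma}
\label{lem:extra}
The following holds in the original and in the regulated network.
\begin{itemize}
\item[(i)] If $z$ and $z'$ are states with $z'-z\in\mathcal U$, then $\Phi_\omega(z')-\Phi_\omega(z)\in\mathcal U$. In particular, $\Phi_\omega$ preserves order.
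\item[(ii)] For every state $z$ there is a state $y$ with $z-y\in\mathcal U$ and $\Phi_\omega(z)-y\in\mathcal U$. For an insertion or deletion, one of these two differences can be taken to be zero.
\end{itemize}
\end{lemma}

\begin{proof}
Part (ii) holds because an event removes at most one job and adds at most one job. For (i), let $z'=z+e_k$. An insertion or deletion that acts in only one of the two states makes them equal, and otherwise it preserves their difference. A service event that acts in only one state must take a job out of node $k$ in $z'$. This turns $z'$ into $z$, after which at most one job is added.

In the remaining nontrivial cases, a job starts the same itinerary in two states that differ by $e_k$. It is treated identically in both, unless at some entry at node $k$ it is admitted in the lower state and overflows in the upper state. At that moment the states are equal, and the upper one subsequently gains at most one job.
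\end{proof}

By (i), two copies of the network that use the same events and start one job apart differ by one \emph{extra job} until they merge. The next lemma is the core of the argument.

\begin{lemma}
\label{lem:entropy}
Every regulated network satisfies
\[
\sum_{i\in N}\sum_{s\in S}\frac{g_{is}}{\abs s}\Ent\big(e^{sZ_i}\big)\le2\Lambda+R .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the stationary distribution, $G$ the generator and $T_t$ the semigroup. The function $\Psi(x,y)=y\ln(y/x)-y+x$ on $(0,\infty)^2$ is nonnegative and jointly convex. It satisfies
\begin{equation}
\label{eq:psi}
\Psi(x,y)\le\Psi(x,y)+\Psi(y,x)=(y-x)\ln(y/x).
\end{equation}
For a positive function $f$, put $f_t=T_tf$. Since $\pi(G(f_t\ln f_t))=0$, we have
\begin{align*}
-\frac{d}{dt}\pi(f_t\ln f_t)&=\pi\big(G(f_t\ln f_t)-(1+\ln f_t)Gf_t\big)\\
&=\sum_{z,\omega}\pi(z)\nu(\omega)\,\Psi\big(f_t(z),f_t(\Phi_\omega(z))\big).
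\end{align*}
Given $z$ and $\omega$, let $U(t)$, $U'(t)$ and $Y(t)$ be copies of the regulated network that use the same events. They start from $z$, from $\Phi_\omega(z)$, and from the state $y$ of Lemma~\ref{lem:extra}(ii), respectively. We integrate over $t$, use $f_t\to\pi(f)$, and apply Jensen's inequality to $\Psi$. This gives
\begin{equation}
\label{eq:ent}
\Ent(f(Z))\le\sum_{z,\omega}\pi(z)\nu(\omega)\,\E\int_0^\infty\Psi\big(f(U(t)),f(U'(t))\big)\,dt .
\end{equation}

Define
\[
\gamma_i(x)=\sum_{s\in S}g_{is}\,\abs{e^{s(x+1)}-e^{sx}} .
\]
By Lemma~\ref{lem:extra}, both $U-Y$ and $U'-Y$ lie in $\mathcal U$ at all times. So if $U_i\ne U_i'$, then $\{U_i,U_i'\}=\{Y_i,Y_i+1\}$ and one of the two differences equals $e_i$. By \eqref{eq:psi},
\begin{equation}
\label{eq:hazard}
\sum_{i,s}\frac{g_{is}}{\abs s}\Psi\big(e^{sU_i},e^{sU_i'}\big)
\le\sum_i\gamma_i(Y_i)\mathbf 1\{U-Y=e_i\}+\sum_i\gamma_i(Y_i)\mathbf 1\{U'-Y=e_i\}.
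\end{equation}

When $U-Y=e_i$, a deletion or insertion of type $(i,Y_i+1)$ merges $U$ and $Y$. These events have total rate exactly $\gamma_i(Y_i)$. Two copies merge at most once. Hence the first sum on the right of \eqref{eq:hazard} has expected time integral at most $1$, and it vanishes if $U(0)=Y(0)$. The same holds for the second sum.

Now apply \eqref{eq:ent} to $f(z)=e^{sz_i}$, multiply by $g_{is}/\abs s$, and sum over $i$ and $s$. Events that do not change the state contribute nothing. Arrival and service events have total rate $\Lambda$ and contribute at most $2$ each. Insertions and deletions that act have mean total rate at most $R$ and contribute at most $1$ each.
\end{proof}

We now tune the regulators. Given an integer $w\ge2$, set
\begin{equation}
\label{eq:params}
J=\lceil\log_2\ln w\rceil\ge0,\qquad\ell=\frac{w}{2J+13},\qquad s_k=\frac{2^k}{4\ell},
\end{equation}
and take $S=\{\pm s_0,\dotsc,\pm s_J\}$.

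\begin{lemma}
\label{lem:tune}
Suppose that $\ell>1$. For every $H\ge1$ and $\zeta>0$ there are parameters $g$ and $\theta$ with the following properties.
\begin{itemize}
\item[(i)] $R\le(2\Lambda+\zeta)/(\ell-1)$.
\item[(ii)] If $\theta_i<1$, then $\Prob(Z_i\ge K_i+x)\le e^{-s_Jx}/w$ for all $x\ge0$.
\item[(iii)] If $\theta_i>0$, then $\Prob(Z_i\le K_i-w)\le1/w$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\ne0$, put
\[
\psi_i(s)=\ln\E e^{sZ_i},\qquad m_i(s)=\frac{\psi_i(s)}{s},\qquad\chi_i(s)=\frac{\psi_i(s)-2\psi_i(s/2)}{\abs s}.
\]
The function $\psi_i$ is convex and vanishes at $0$. Hence $\chi_i(s)=\abs{m_i(s)-m_i(s/2)}$. Convexity also gives $s\psi_i'(s)\ge2\psi_i(s)-2\psi_i(s/2)$, so
\begin{equation}
\label{eq:entlower}
\Ent\big(e^{sZ_i}\big)=\big(s\psi_i'(s)-\psi_i(s)\big)\E e^{sZ_i}\ge\abs s\,\chi_i(s)\,\E e^{sZ_i}.
\end{equation}
Let $a_i=\frac12(m_i(s_J)+m_i(-s_J))$, which serves as a centre for $Z_i$.

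Choose $0<g_-<g_+$ such that
\[
\ell g_-\sum_{i,s}e^{\abs sM_i}\le\zeta
\qquad\text{and}\qquad
g_+\min_{i,s}e^{-\abs sM_i}>\frac{2\Lambda+\zeta}{\ell-1}.
\]
Consider the box of parameters with $g_{is}\in[g_-,g_+]$ and $\theta_i\in[0,1]$. On this box the chain is irreducible and its rates are continuous in the parameters. So its stationary distribution is continuous as well. Define a continuous map of the box into itself by
\[
g_{is}\mapsto g_{is}+\chi_i(s)-\ell,\qquad\theta_i\mapsto\theta_i+a_i-(K_i-w/2),
\]
followed by the projection of each coordinate onto its interval. Brouwer's theorem provides a fixed point. At this point,
\begin{align}
\chi_i(s)<\ell&\ \Rightarrow\ g_{is}=g_-, & \chi_i(s)>\ell&\ \Rightarrow\ g_{is}=g_+,\label{eq:fixg}\\
\theta_i<1&\ \Rightarrow\ a_i\le K_i-w/2, & \theta_i>0&\ \Rightarrow\ a_i\ge K_i-w/2.\label{eq:fixtheta}
\end{align}

By \eqref{eq:fixg}, the pairs $(i,s)$ with $\chi_i(s)<\ell$ contribute at most $\zeta/\ell$ to $R$. Applying \eqref{eq:entlower} to the other pairs and using Lemma~\ref{lem:entropy}, we obtain
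\[
\ell R-\zeta\le2\Lambda+R .
\]
This is (i). By the choice of $g_+$, it follows that no $g_{is}$ equals $g_+$. Therefore
\begin{equation}
\label{eq:chi}
\chi_i(s)\le\ell\qquad\text{for all }i\in N\text{ and }s\in S.
\end{equation}

We turn \eqref{eq:chi} into tail bounds by a dyadic form of Herbst's argument. Fix $i$, and let $F_\pm=\exp\big(\pm s_0Z_i/2-\psi_i(\pm s_0)/2\big)$. Then
\[
\E F_\pm^2=1,\qquad\E F_\pm=e^{-s_0\chi_i(\pm s_0)/2}\ge e^{-1/8},
\]
so $\Var F_\pm\le1-e^{-1/4}$. The Cauchy--Schwarz inequality for the covariance gives
\[
\exp\Big(-\frac{s_0}{2}\big(m_i(s_0)-m_i(-s_0)\big)\Big)=\E[F_+F_-]\ge2e^{-1/4}-1>e^{-5/8}.
\]
Thus $m_i(s_0)-m_i(-s_0)\le5\ell$. Using \eqref{eq:chi} at $\pm s_1,\dotsc,\pm s_J$, we get
\[
m_i(s_J)-m_i(-s_J)\le(2J+5)\ell=w-8\ell .
\]
So both $m_i(s_J)$ and $m_i(-s_J)$ lie within $w/2-4\ell$ of $a_i$. Note also that $e^{-4\ell s_J}=e^{-2^J}\le1/w$.

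If $\theta_i<1$, then $m_i(s_J)\le K_i-4\ell$ by \eqref{eq:fixtheta}. Markov's inequality yields
\[
\Prob(Z_i\ge K_i+x)\le e^{s_J(m_i(s_J)-K_i-x)}\le e^{-s_Jx}/w .
\]
If $\theta_i>0$, then $m_i(-s_J)\ge K_i-w+4\ell$, and in the same way
\[
\Prob(Z_i\le K_i-w)\le e^{s_J(K_i-w-m_i(-s_J))}\le1/w.\qedhere
\]
\end{proof}

Let $\tilde d$ and $\tilde b$ be the stationary rates of service completions and overflows in the regulated network. We compare them with those of the original network.

\begin{lemma}
\label{lem:compare}
For every regulated network and every weight $v$,
\[
\norm{(d-\tilde d,b-\tilde b)}_v\le R+2\sum_{i:\,\theta_i<1}\mu_i\,\Prob(Z_i>K_i).
\]
\end{lemma}

\begin{proof}
Drive $X$ and $Z$ by the same arrival and service events, where $X$ ignores the limits. Start each from its stationary distribution and take a Ces\`aro limit of the joint law. This gives a stationary version of $(X,Z)$ with the given marginals. Put $\hat Z_i=\min(Z_i,K_i)$ and $D_i=\abs{X_i-\hat Z_i}$.

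Split each event into elementary steps: a service completion, an offer at one itinerary entry, an insertion or a deletion. Call a service completion, offer or overflow \emph{one-sided} if it takes place in exactly one of the two networks. Let $x_i$ and $y_i$ be the rates of one-sided service completions and one-sided overflows at node $i$. Then $\abs{d_i-\tilde d_i}\le x_i$ and $\abs{b_i-\tilde b_i}\le y_i$. An offer is one-sided exactly when it directly follows a one-sided service completion or overflow. Its node is a fresh draw from the corresponding row of $P$ or $Q$. So the vector of rates of one-sided offers is $xP+yQ$.

An \emph{intervention} at node $i$ is any of the following steps of $Z$: an insertion or deletion that changes $\hat Z_i$, an admission while $Z_i\ge K_i$, or a service completion while $Z_i>K_i$. We claim that each step at node $i$ increases $D_i$ by at most
\begin{multline}
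\label{eq:step}
\mathbf 1\{\text{one-sided offer}\}+\mathbf 1\{\text{intervention}\}\\
-\mathbf 1\{\text{one-sided service completion}\}-\mathbf 1\{\text{one-sided overflow}\}.
\end{multline}
This is clear for insertions and deletions. The other cases are as follows.
\begin{itemize}
\item \emph{Service without an intervention.} If it takes place in both networks, $D_i$ is unchanged. If it is one-sided, it lowers the strictly larger of $X_i$ and $\hat Z_i$, because its threshold satisfies $h\le K_i$. Then $D_i$ drops by one.
\item \emph{Service with an intervention.} Now $\hat Z_i$ fails to decrease, which alters the previous count by at most one.
\item \emph{A one-sided offer.} If the job is admitted, $D_i$ grows by at most one. Otherwise there is a one-sided overflow, and $D_i$ is unchanged.
\item \emph{An offer in both networks without an intervention.} If the decisions agree, $D_i$ is unchanged. If they differ, one of $X_i$ and $\hat Z_i$ equals $K_i$ and the other increases, so $D_i$ drops by one.
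\item \emph{An offer in both networks with an intervention.} Here $\hat Z_i$ stays at $K_i$. So $D_i$ does not increase, while \eqref{eq:step} is nonnegative.
\end{itemize}
Let $\iota_i$ be the rate of interventions at node $i$. Since $D_i$ has zero mean drift, \eqref{eq:step} gives $x+y\le xP+yQ+\iota$. Lemma~\ref{lem:linear} then shows that $\norm{(d-\tilde d,b-\tilde b)}_v\le\abs\iota$.

It remains to bound $\iota_i$. Let $\eta_i^+$ be the rate of admissions while $Z_i\ge K_i$. Let $\eta_i^-=\mu_i\Prob(Z_i>K_i)$ be the rate of service completions while $Z_i>K_i$. Let $R_i'$ be the rate of insertions and deletions that change $(Z_i-K_i)^+$. This last quantity has zero mean drift, so $\abs{\eta_i^+-\eta_i^-}\le R_i'$. Hence
\[
\iota_i\le R_i-R_i'+\eta_i^++\eta_i^-\le R_i+2\min(\eta_i^+,\eta_i^-).
\]
The lemma follows because $\eta_i^+=0$ when $\theta_i=1$.
\end{proof}

These lemmas combine to give the main result.

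\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a weight $v$, and define $J$ and $\ell$ by \eqref{eq:params}. We show that
\begin{equation}
\label{eq:goal}
\mathcal E_v\le\frac{6\Lambda}{\ell}+\frac{4\Lambda}{w}+2\Delta(w).
\end{equation}
This suffices for \eqref{eq:main}, since $6/\ell+4/w=(12J+82)/w\le\eps(w)$.

Both $(d,b)$ and $(d^\dagger,b^\dagger)$ satisfy \eqref{eq:balance}, so Lemma~\ref{lem:linear} gives $\mathcal E_v\le2\abs\alpha$. This proves \eqref{eq:goal} if $\ell<3$. Assume now that $\ell\ge3$, and take the regulated network of Lemma~\ref{lem:tune} for some $H$ and $\zeta$. By Lemma~\ref{lem:compare} and Lemma~\ref{lem:tune}(ii),
\begin{equation}
\label{eq:first}
\norm{(d-\tilde d,b-\tilde b)}_v\le R+2\abs\mu/w .
\end{equation}

The regulated flows satisfy $\tilde d+\tilde b=\alpha+\tilde dP+\tilde bQ+\beta$, where $\beta_i$ is the insertion rate minus the deletion rate at node $i$. In particular $\abs\beta\le R$. These flows are also nearly complementary. If $\theta_i>0$, Lemma~\ref{lem:tune}(iii) gives
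\[
\mu_i-\tilde d_i=\E\big[\mu_i-r_i(\min(Z_i,K_i))\big]\le\frac{\mu_i}{w}+\mu_i-r_i(K_i-w+1).
\]
If $\theta_i=0$, a job can overflow at node $i$ only in an event that finds $Z_i=M_i$. In that case Lemma~\ref{lem:tune}(ii) gives
\[
\tilde b_i\le\bar\lambda_i\,\Prob(Z_i=M_i)\le\bar\lambda_ie^{-s_JH}.
\]
By Lemma~\ref{lem:fluid}, therefore,
\begin{equation}
\label{eq:second}
\norm{(\tilde d-d^\dagger,\tilde b-b^\dagger)}_v\le R+2\abs\mu/w+2\Delta(w)+2\abs{\bar\lambda}e^{-s_JH}.
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}, insert Lemma~\ref{lem:tune}(i), and let $\zeta\to0$ and $H\to\infty$. The result is
\[
\mathcal E_v\le\frac{4\Lambda}{\ell-1}+\frac{4\abs\mu}{w}+2\Delta(w),
\]
which implies \eqref{eq:goal} because $\ell\ge3$.

For (a), note that $\Delta(K)=0$. For (b), note that $\Delta(w)\le\abs\mu w/c$, and take $w=\max\big(2,\lceil\sqrt{c\ln\ln c}\,\rceil\big)$.
\end{proof}

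We use below that the instantaneous service and overflow rates of $X$ are nondecreasing functions of the state. Indeed, if $x\le x'$, then every service completion and every overflow that an event produces in state $x$ is also produced in state $x'$.

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
From \eqref{eq:balance} and $d\le\mu$ we get $b\ge(\alpha+bQ-\mu)^+$, whereas $b^\dagger=(\alpha+b^\dagger Q-\mu)^+$. Hence $(b^\dagger-b)^+\le(b^\dagger-b)^+Q$. Since $\sigma(Q)<1$, this forces $b\ge b^\dagger$, and so $B\ge B^\dagger$.

For the upper bound, let $\delta>0$ and $\mu_i'=\min(\mu_i,\lambda_i^\dagger+\delta)$. Consider the slower network $X'$ with rate functions $(\mu_i'/\mu_i)r_i$. The vector $\lambda^\dagger$ solves its traffic equation, with the same fluid flows. Moreover, $\abs{\mu'}\le\abs{d^\dagger}+n\delta\le\abs\alpha+n\delta$.

We obtain $X'$ by thinning the service events of $X$. As $P=0$, a service event can only remove a job, so the relation $X\le X'$ is preserved in time. Taking a Ces\`aro limit, we find a stationary distribution of $X'$ with loss probability $B'\ge B$. The exit rates of $X'$ and the fluid exit rates both sum to $\abs\alpha$. Hence $B'-B^\dagger\le\mathcal E'/(2\abs\alpha)$, where $\mathcal E'$ is the error for $X'$. Apply Theorem~\ref{th:main} to $X'$, for which $\abs\alpha+\abs{\mu'}\le2\abs\alpha+n\delta$, and let $\delta\to0$.
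\end{proof}

The two remaining proofs use the Poincar\'e inequality for Poisson processes \cite[Theorem~18.7]{last}. Applied to the Poisson process $\xi$ of events, it states that every square integrable function $F$ of $\xi$ satisfies
\begin{equation}
\label{eq:poincare}
\Var F(\xi)\le\sum_\omega\nu(\omega)\int\E\big[\big(F(\xi+\delta_{(t,\omega)})-F(\xi)\big)^2\big]\,dt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Condition~\ref{c:L} implies $\sigma(P_A+Q_{N\setminus A})<1$ for all $A$, and in particular Condition~\ref{c:Q}. By Lemma~\ref{lem:fluid}, it suffices to show that
\begin{equation}
\label{eq:gap}
\abs{(\mu-d)\wedge b}\le64L^2\Lambda/K .
\end{equation}

\emph{Step 1: shadow queues.} The \emph{word} of node $i$ is the time-ordered sequence of offers to $i$ and service events at $i$, whether or not they act. For $0\le k\le K_i$, let this word drive a \emph{shadow queue} of capacity $k$, which has no effect on the network. An offer adds a job, and a service event removes one. If this is impossible because the shadow queue is full or empty, respectively, we say that the symbol \emph{fails}. The shadow queue of capacity $K_i$ is node $i$ itself.

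Some finite sequence of events of positive rate empties the network and all shadow queues from every state. To see this, single out one job and serve it again whenever it is admitted, leaving the other jobs in place. It moves according to a matrix $P_A+Q_{N\setminus A}$, so it leaves with positive probability. In this way we empty the full state, and by monotonicity the same events empty every state. Further service events then empty the shadow queues. Let $\xi$ run over the whole time axis. Then this sequence occurs arbitrarily far in the past, so the stationary network and its shadow queues are functions of $\xi$ that commute with time shifts.

\emph{Step 2: the effect of one event.} Add an event $\omega$ at time $0$. Let $W_i(\omega)$ be the number of symbols that this inserts into or removes from the word of node $i$, and put
\[
\tau_i=\sum_\omega\nu(\omega)\,\E\big[W_i(\omega)^2\big]\ge\mu_i>0.
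\]
We claim that $\sum_i\tau_i\le8L^2\Lambda$.

Consider two copies that differ by one extra job. By the proof of Lemma~\ref{lem:extra}, this job leaves its node $j$ in one of two ways. Either a service event acts only in the upper copy, or an offer overflows only in the upper copy. Its next node is then a fresh draw from row $j$ of $P$ or of $Q$. The offers made in only one copy are exactly the subsequent visits of the extra job. Let $V$ be the number of its visits, counting the initial node. By Condition~\ref{c:L}, at each visit to a node $j$ the conditional expected number of visits from that one onwards is at most $u_j\le L$. Summing over the visits gives $\E[V(V+1)/2]\le L\,\E V\le L^2$. So $\E V^2\le2L^2$.

An added arrival event creates one extra job, and then $\sum_iW_i=V$. An added service event that does not act gives $\sum_iW_i=1$. If it acts, we compare both the old and the new evolution with the one in which the served job is discarded. Each has at most one extra job, with visit counts $V_1$ and $V_2$. Then $\sum_iW_i\le V_1+V_2$, where the initial visit counted in $V_1$ pays for the added service symbol. In all cases $(\sum_iW_i)^2$ has mean at most $8L^2$ when we also average over the itinerary of $\omega$. This proves the claim.

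\emph{Step 3: a variance bound.} Fix $i$, $k$ and $T>0$. Let $F_1$ and $F_2$ be the numbers of offers and of service events in $(0,T]$ that fail in the shadow queue of capacity $k$. Inserting one symbol into a word changes the set of failing symbols by at most one element. Indeed, either the new symbol fails and nothing else changes, or the two contents differ by one until the next failure in either of them, after which they agree. An added event therefore changes the set of failing symbols by at most $W_i$ elements.

The sum of the squared changes of $F_1$ and $F_2$ is thus at most $W_i$ times the number of these elements that lie in $(0,T]$. We integrate over the time of the added event and use stationarity. Then \eqref{eq:poincare} gives
\begin{equation}
\label{eq:var}
\Var F_1+\Var F_2\le\tau_iT .
\end{equation}

\emph{Step 4: a recursion in the capacity.} Let $\rho(k)$ be the smaller of the two failure rates at capacity $k$, so that $\rho(K_i)=\min(b_i,\mu_i-d_i)$. For $k<K_i$, the content at capacity $k+1$ minus the content at capacity $k$ is $0$ or $1$. This difference equals $1$ after an offer that fails at capacity $k$. It equals $0$ after a service event that fails at capacity $k$, and other symbols leave it unchanged. A symbol fails at capacity $k+1$ exactly when it fails at capacity $k$ and does not change the difference.

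The difference switches up and down at a common rate $\kappa$. Both failure rates therefore decrease by $\kappa$ from capacity $k$ to capacity $k+1$, and $\rho(k)-\rho(k+1)=\kappa$. We may assume that $\rho(K_i)>0$. If $F_1$ and $F_2$ are both positive, then a switch occurs in $(0,T]$. By Chebyshev's inequality and \eqref{eq:var},
\[
1\le\Prob(F_1F_2>0)+\Prob(F_1=0)+\Prob(F_2=0)\le2\kappa T+\frac{\tau_i}{\rho(k)^2T}.
\]
The choice $T=2\tau_i/\rho(k)^2$ gives $\rho(k)^2\le8\kappa\tau_i$. Consequently
\[
\frac1{\rho(k+1)}-\frac1{\rho(k)}\ge\frac{\kappa}{\rho(k)^2}\ge\frac1{8\tau_i}.
\]
Summing over $0\le k<K_i$ yields $\rho(K_i)\le8\tau_i/K_i$. Together with Step~2, this proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Start the network empty, and let $d(t)$ and $b(t)$ be the expected instantaneous service and overflow rates at time $t$. By Lemma~\ref{lem:extra}, the law of $X(t)$ is stochastically nondecreasing in $t$ and lies below every stationary distribution. Hence $d(t)\le d$, $b(t)\le b$, and
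\[
\beta(t):=\frac{d}{dt}\E X(t)=\alpha+d(t)P+b(t)Q-d(t)-b(t)\ge0 .
\]
Let $T=K\sqrt{\max_iK_i}$. Since $\int_0^T\abs{\beta(t)}\,dt\le\sum_iK_i$, we can choose $t\le T$ with $\abs{\beta(t)}\le\sum_iK_i/T\to0$.

By Lemma~\ref{lem:extra}, an added event changes $X_i(t)$ by at most one. So \eqref{eq:poincare} gives $\Var X_i(t)\le\Lambda T$, and
\[
\min\big(\Prob(X_i(t)=0),\Prob(X_i(t)=K_i)\big)\le4\Lambda T/K^2\to0 .
\]
Also $\mu_i-d_i(t)=\mu_i\Prob(X_i(t)=0)$ and $b_i(t)\le\bar\lambda_i\Prob(X_i(t)=K_i)$. Every limit point $(d',b')$ of the bounded sequence $(d(t),b(t))$ therefore satisfies \eqref{eq:balance} and $(\mu-d')\wedge b'=0$. Then $d'+b'$ solves \eqref{eq:overflow}, so $(d',b')=(d^\dagger,b^\dagger)$ by uniqueness. It follows that $\liminf(d,b)\ge(d^\dagger,b^\dagger)$ entrywise.

Starting from the full state reverses the monotonicity, and the same argument gives $\limsup(d,b)\le(d^\dagger,b^\dagger)$.
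\end{proof}

\section{Example Networks}
\label{sec:examples}

Three examples show how little room there is in Theorem~\ref{th:main}. Example~1 concerns the orders in $K$, $c$ and $L$. Example~2 shows that excluding critical nodes hardly improves the uniform bound. Example~3 explains why the service capacities appear in $\Lambda$.

\subsection*{Example 1: A critical node}

Take one single-server node with $\alpha_1=\mu_1=1$, $p_{11}=0$ and $q_{11}=1-1/L$, where $L\ge1$. Condition~\ref{c:L} holds with $u=L$, and $\lambda^\dagger=1$. The content is uniform on $\{0,\dotsc,K\}$. A job that finds the node full overflows $L$ times on average and is then lost. Therefore
\[
B-B^\dagger=\frac1{K+1},\qquad\mathcal E=\frac{\Lambda}{K+1},\qquad\mathcal F=\frac{L+1}{K+1}.
\]
So the single-server bounds of Theorem~\ref{th:main} and Corollary~\ref{cor:loss} are optimal up to a factor of order $\log\log K$, including the dependence on $L$. The order $1/K$ in Theorem~\ref{th:sharp} is optimal. If the node has $c=K$ servers instead, Erlang's formula gives $B\sim\sqrt{2/(\pi c)}$, while still $B^\dagger=0$. The many-server bounds are thus optimal up to a factor of order $\sqrt{\log\log c}$.

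\subsection*{Example 2: Slow convergence without critical nodes}

For an M/M/1/$K$ queue with a fixed load other than one, the error is exponentially small in $K$. This does not hold uniformly over networks. Take $n$ single-server nodes with buffers of size $K$, and let
\[
\alpha=e_1,\qquad P=0,\qquad\mu_i=2^{-i},\qquad q_{i,i+1}=1\quad(i<n),
\]
with all other entries of $Q$ equal to zero. Then $\lambda_i^\dagger=2\mu_i$ at every node, and $B^\dagger=2^{-n}$.

In the stochastic network, the total content increases at rate $1$ unless it equals $nK$, and it decreases at a rate below $1$. Balancing the crossings of each level gives $\Prob(\abs X=k)\le\Prob(\abs X=k+1)$ for $k<nK$. Hence $B=\Prob(\abs X=nK)\ge1/(nK+1)$. For $n=\lceil2\log_2K\rceil$ we obtain
\[
B-B^\dagger\ge\frac1{nK+1}-\frac1{K^2}.
\]
The error is thus at least of order $1/(K\log K)$, although every node has fluid load $2$.

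\subsection*{Example 3: Long routes}

Corollary~\ref{cor:loss} does not extend to general $P$. Take a cycle of $n=2K$ single-server nodes with unit capacities and buffers of size $K$. Let $Q=0$, $\alpha=\eta e_1$, $p_{i,i+1}=1$ for $i<n$, and $p_{n1}=1-\eta$. The solution of \eqref{eq:overflow} is $\lambda^\dagger=1$, and it predicts no losses.

Fix $K$ and let $\eta\to0$. Every limit point of the stationary distributions is stationary for the chain with $\eta=0$. That chain has no arrivals, and it can lose a job from any state with more than $K$ jobs. So in the limit at most $K$ servers are busy. Since $d_1\ge\dots\ge d_n$, we get $\limsup d_n\le K/n=1/2$. The fraction of jobs that leave after service equals $d_n$, so in the limit at least half of all jobs are lost. This holds for every $K$, and hence $\Lambda$ cannot be replaced by $\abs\alpha$ in Theorem~\ref{th:main}.

\section{Concluding remarks}
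\label{sec:conc}

For Markovian networks with finite buffers and $\sigma(Q)<1$, Theorem~\ref{th:main} says that the buffer size needed for a given accuracy of the exit rates, relative to $\Lambda$, does not depend on the network. We made no attempt to optimize the constants, and they are too large to be informative for small buffers. The bounds are additive, so they do not describe the relative size of very small loss probabilities.

We do not know whether the factor $\log\log K$ is necessary. It arises in Lemma~\ref{lem:tune}, where each of the $J$ doublings of the exponent widens the range of a node by $2\ell$. By Theorem~\ref{th:sharp}, a family of single-server networks in which $K\mathcal E/\Lambda$ is unbounded would have to violate Condition~\ref{c:L} for every fixed $L$.

The proofs use exponential service times in an essential way, through Lemma~\ref{lem:extra}. Whether a dimension-free bound holds for general service times is open. On the other hand, Lemmas~\ref{lem:entropy} and~\ref{lem:tune} use nothing about the routing beyond Lemma~\ref{lem:extra}. They may therefore be useful for other networks in which one extra job remains one extra job, such as systems with fixed overflow lists.

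\appendix
\section{Auxiliary results for fluid networks}

This appendix contains the two deterministic estimates used in Section~\ref{sec:proofs}. In both, $v$ is an arbitrary weight.

\begin{lemma}
\label{lem:linear}
If $x$, $y$ and $z$ are nonnegative vectors with $x+y\le xP+yQ+z$, then $\norm{(x,y)}_v\le\abs z$.
\end{lemma}

\begin{proof}
Multiplying by $v$ on the right gives $x(v-Pv)+y(v-Qv)\le zv\le\abs z$.
\end{proof}

The second lemma states that flows which nearly satisfy conservation and complementarity are close to the fluid flows. It is a quantitative form of the summation argument used for uniqueness in \cite{fjln}.

\begin{lemma}
\label{lem:fluid}
Suppose that $0\le d'\le\mu$, $b'\ge0$ and $d'+b'=\alpha+d'P+b'Q+\beta$. Then
\[
\norm{(d'-d^\dagger,b'-b^\dagger)}_v\le\abs\beta+2\,\abs{(\mu-d')\wedge b'} .
\]
\end{lemma}

\begin{proof}
Put $x=d'-d^\dagger$, $y=b'-b^\dagger$ and $\rho=(\mu-d')\wedge b'$. Then $x+y=xP+yQ+\beta$. If $y_i<0$, then $b_i^\dagger>0$, so $d_i^\dagger=\mu_i$ and $x_i\le0$. Thus $x_i$ and $y_i$ can have strictly opposite signs only if $x_i<0<y_i$. In that case $\abs{x_i}\le\mu_i-d_i'$ and $\abs{y_i}\le b_i'$. It follows that in all cases
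\[
\abs{x_i}+\abs{y_i}\le\abs{x_i+y_i}+2\rho_i\le\sum_{j\in N}\big(\abs{x_j}p_{ji}+\abs{y_j}q_{ji}\big)+\abs{\beta_i}+2\rho_i .
\]
Now apply Lemma~\ref{lem:linear} to the vectors of absolute values.
\end{proof}

\end{document}
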